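# THE COMPLEXITY OF ACCELERATED LINE SEARCH METHODS FOR CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga, Karas and Rossetto proposed a monotone version of Nesterov's method for smooth convex problems on simple sets, in which line searches replace the parameters. It was the best method in their tests and it is optimal without constraints, but its complexity was left open. We study it with convexity parameter $\mu=0$, exact scalar searches and Armijo backtracking from a unit step. We prove that its error after $k$ iterations is $O(LR^2/k^{4/3})$, where $L\ge1$ is a Lipschitz constant for the gradient and $R$ measures the initial level set and error. The exponent $4/3$ is attained by box-constrained problems with $L$ of order at least $k^{2/3}$. For each fixed large $L$ the error can still be of order $LR^2/k^{5/3}$. So the method is accelerated, but it is not optimal. We then modify it, at the cost of one more projection per iteration. The new method is monotone, computes one gradient per iteration, does not use $L$, and has the optimal iteration complexity for every known $\mu\ge0$.

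## 1. Introduction.

We consider the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\Omega .$$

Here $\Omega\subset\mathbb R^n$ is closed and convex, and the orthogonal projection $P_\Omega$ is available. The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $f-\frac\mu2\|\cdot\|^2$ is convex for a given $\mu\ge0$. We assume that there is an optimal solution $x^*$, with value $f^*$. The optimal rates for this class are $O(1/k^2)$ and, when $\mu>0$, a constant reduction of the error every $O(\sqrt{L/\mu})$ iterations [12, 13]. We count iterations, and treat one-dimensional searches as available operations.

**Line search methods:** Nesterov's method keeps an iterate $x_k$ and the center $v_k$ of a quadratic model, and computes the gradient at a point $y_k$ of the segment $[x_k,v_k]$. The usual formula for $y_k$ depends on $L$ and may increase $f$. It is natural to let $y_k$ minimize $f$ on the segment. For $\Omega=\mathbb R^n$ searches of this kind preserve optimality: see Gonzaga and Karas [8], Nesterov, Gasnikov, Guminov and Dvurechensky [14], and the related methods in [3, 6, 7].

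**The constrained case:** our main reference is Gonzaga, Karas and Rossetto [9]. Their Practical Algorithm [9, Algorithm 3] combines the segment search, a projected Armijo step, and the largest admissible update of the model. They give no complexity bound for it. To secure optimality they suggest adding iterations of a non-monotone method.

Other approaches avoid the question. Monotone FISTA [1] computes gradients at points where $f$ may have increased. The method of Chen, Ma and Liu [4] replaces the search on $f$ by an equation involving the gradient mapping. The projected descent methods with momentum in [11] are analyzed in the nonconvex setting.

**Results:** Sections 2 and 3 treat the Practical Algorithm with $\mu=0$, taking its two approximate scalar searches to be exact.

- Theorem 2.2 bounds the error by $O(LR^2/k^{4/3})$, for $L\ge1$ and $R$ as in (2.2).
- Theorem 3.1 shows that this is the exact worst-case order over all $L\ge 1$. The matching examples have $L$ of order at least $k^{2/3}$. For a fixed large $L$ we prove the weaker lower bound $k^{-5/3}$, which also excludes optimality. We do not determine the exact exponent for fixed $L$.
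- Theorem 4.2 recovers both optimal rates, with no safeguard iterations. The main change is to search towards a prediction of the next center.

The predicted center is an optimistic step in the sense of Popov [15] and of Rakhlin and Sridharan [16]. Such steps were combined with averaging to obtain acceleration in [5, 10]. Here the line searches control the prediction error.

We now collect the tools used throughout.

**The model.** Given $y_k\in\Omega$, $g_k=\nabla f(y_k)$, a center $v_k\in\Omega$ and $M_k>0$, define for $a\ge0$

$$\ell_k(x)=f(y_k)+g_k^T(x-y_k)+\frac\mu2\|x-y_k\|^2,\qquad \psi_k(a)=\min_{x\in\Omega}\Big\{a\ell_k(x)+\frac{M_k}2\|x-v_k\|^2\Big\}.$$

The function $\psi_k$ is concave, and each of its values costs one projection. The next lemma is the estimate of [9, Theorem 2.4], written with weights.

LEMMA 1.1. *Let $v_{k+1}$ attain $\psi_k(a_k)$, and set $A_{k+1}=A_k+a_k$, $M_{k+1}=M_k+\mu a_k$. If the numbers $\phi,\phi_+$ satisfy $\psi_k(a_k)+A_k\phi\ge A_{k+1}\phi_+$, then*

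$$A_{k+1}(\phi_+-f^*)+\frac{M_{k+1}}2\|v_{k+1}-x^*\|^2\le A_k(\phi-f^*)+\frac{M_k}2\|v_k-x^*\|^2 .$$

*Proof.* The function minimized in $\psi_k(a_k)$ has Hessian $M_{k+1}I$. Hence its value at $x^*$ is at least $\psi_k(a_k)+\frac{M_{k+1}}2\|v_{k+1}-x^*\|^2$. Now use $\ell_k(x^*)\le f^*$. □

**The Armijo search.** Fix $\beta\in(0,1)$ and $c\in(0,1/4]$, and set

$$K=L/(\beta c^2).$$

Let $y\in\Omega$ and $g=\nabla f(y)$. Following [2], the *Armijo point* of $y$ is $x_+=P_\Omega(y-\lambda g)$, where $\lambda$ is the first of $1,\beta,\beta^2,\dots$ such that

$$f(x_+)\le f(y)+c\,g^T(x_+-y). \tag{1.1}$$

LEMMA 1.2. *Let $x_+$ be the Armijo point of $y$, and $\delta=f(y)-f(x_+)$.*

*(i) If $y_+$ minimizes $f$ on a segment containing $x_+$, then*
$$\|\nabla f(y_+)-g-\mu(y_+-y)\|^2\le K\,(f(y)-f(y_+)).$$

*(ii) If $L\ge1$, then $g^T(y-x)\le \delta/c+\sqrt{K\delta}\,\|x-y\|$ for all $x\in\Omega$.*

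*Proof.* (i) Let $B(x,z)=f(x)-f(z)-\nabla f(z)^T(x-z)$. The standard inequality [13, Theorem 2.1.5], applied to $f-\frac\mu2\|\cdot\|^2$, gives
$$\|\nabla f(x)-\nabla f(z)-\mu(x-z)\|^2\le 2L\,B(x,z).$$
By (1.1), $B(x_+,y)\le(1/c-1)\delta$. By the optimality of $y_+$, $B(x_+,y_+)\le\delta':=f(x_+)-f(y_+)$. So the left-hand side in (i) is at most
$$2L\big(\sqrt{(1/c-1)\delta}+\sqrt{\delta'}\big)^2\le\frac{2L}c(\delta+\delta')\le K(\delta+\delta').$$

(ii) By the properties of the projection, for $x\in\Omega$,
$$\lambda g^T(x_+-x)\le(y-x_+)^T(x_+-x)\le (y-x_+)^T(y-x). \tag{1.2}$$
The first inequality with $x=y$ gives $\|y-x_+\|^2\le\lambda g^T(y-x_+)$. It follows that every step not exceeding $1/L$ passes the test (1.1), and so $\lambda\ge\beta/L$. Since $g^T(y-x_+)\le\delta/c$, we get $\|y-x_+\|/\lambda\le\sqrt{\delta/(c\lambda)}\le\sqrt{K\delta}$. Now divide (1.2) by $\lambda$ and add $g^T(y-x_+)$. □

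## 2. The practical algorithm.

In this section and the next, $\mu=0$ and $M_k=1$. We state [9, Algorithm 3] using $A_k=1/\gamma_k$ and $a_k=\alpha_k/\gamma_{k+1}$ in place of its parameters $\gamma_k,\alpha_k$.

**Algorithm 1.** *Practical Algorithm*

```
Data: x_0 ∈ Ω,  v_0 = x_0,  A_0 = 1/L
k = 0
REPEAT
    y_k = a minimizer of f on [x_k, v_k],   g_k = ∇f(y_k)
    x_{k+1} = Armijo point of y_k
    a_k = largest a ≥ 0 with  ψ_k(a) + A_k f(x_k) ≥ (A_k + a) f(x_{k+1})
    v_{k+1} = P_Ω(v_k − a_k g_k),   A_{k+1} = A_k + a_k
    k = k + 1.
```

If every $a$ is admissible, then $\ell_k\ge f(x_{k+1})$ on $\Omega$. In this case $x_{k+1}$ is optimal and the algorithm stops.

### 2.1. Analysis of the algorithm.

Assume that $L\ge1$, and write $\delta_k=f(x_k)-f(x_{k+1})$ and $\sigma_k=\sqrt{\delta_k}$. We only consider iterations with $f(x_{k+1})>f^*$. For these, $\delta_k>0$ by Lemma 1.2(ii). Then $0<a_k<\infty$, and the inequality defining $a_k$ is an equality:

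$$f(x_{k+1})-\ell_k(v_{k+1})=\frac{A_k\delta_k}{a_k}+\frac{\|v_{k+1}-v_k\|^2}{2a_k}. \tag{2.1}$$

Let $R$ be any number such that

$$\|x_0-x^*\|^2+\frac2L(f(x_0)-f^*)\le R^2,\qquad \|x-x^*\|\le R\ \text{ if } x\in\Omega,\ f(x)\le f(x_0). \tag{2.2}$$

By Lemma 1.1,

$$A_k(f(x_k)-f^*)\le R^2/2,\qquad \|v_k-x^*\|\le R. \tag{2.3}$$

Since $\|y_k-x^*\|\le R$ and $\delta_k\le LR^2/2$, Lemma 1.2(ii) gives

$$g_k^T(y_k-x)\le 3R\sqrt K\,\sigma_k\qquad\text{for } x\in\Omega,\ \|x-x^*\|\le R. \tag{2.4}$$

Without constraints $\|g_k\|^2\le K\delta_k$, and this gives $a_k\ge\sqrt{2A_k/K}$ at every iteration. With constraints, a large component of $g_k$ may be blocked by the boundary at $y_k$ and be free at $v_k$. It then makes $a_k$ small while producing no descent.

This cannot last for long. While the gradient stays almost constant, the center keeps moving down one linear function, and (2.4) limits how far it can go. The next lemma makes this precise.

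LEMMA 2.1. *Let $j\le t$ and $T=\sigma_j+\dots+\sigma_t$. If*
$$3R\sqrt K\,\sigma_j\le2\sqrt{KA_j}\;T^2, \tag{2.5}$$
*then $A_{t+1}\ge A_j+\frac14\sqrt{A_j/K}$.*

*Proof.* We have $f(y_k)-f(y_{k+1})\le\delta_k+\delta_{k+1}$. By Lemma 1.2(i), $\|g_{k+1}-g_k\|\le\sqrt K(\sigma_k+\sigma_{k+1})$. Hence $\|g_k-g_j\|\le2\sqrt K\,T$ for $j\le k\le t$.

The segment search ensures that $\ell_k(v_k)\ge f(y_k)\ge f(x_{k+1})$. So the left-hand side of (2.1) is at most
$$g_k^T(v_k-v_{k+1})\le g_j^T(v_k-v_{k+1})+\frac{\|v_{k+1}-v_k\|^2}{2a_k}+2KT^2a_k .$$
It follows that
$$\frac{A_k\delta_k}{a_k}\le g_j^T(v_k-v_{k+1})+2KT^2a_k,\qquad j<k\le t .$$
For $k=j$, (2.1) gives directly $A_j\delta_j/a_j\le g_j^T(y_j-v_{j+1})$.

Add these inequalities, and let $W=A_{t+1}-A_j$. By the Cauchy–Schwarz inequality,
$$\frac{A_jT^2}{W}\le\sum_{k=j}^t\frac{A_k\delta_k}{a_k}\le g_j^T(y_j-v_{t+1})+2KT^2W .$$
Using (2.3), (2.4) and (2.5), we obtain $A_j/W\le2\sqrt{KA_j}+2KW$. This is false if $W\le\frac14\sqrt{A_j/K}$. □

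### 2.2. Complexity.

THEOREM 2.2. *Let $L\ge1$ and let $R$ satisfy (2.2). Then the iterates of Algorithm 1 satisfy, for $N\ge1$,*
$$f(x_N)-f^*\le\frac{760}{\beta c^2}\,\frac{LR^2}{N^{4/3}} .$$

*Proof.* Assume that $\varepsilon=f(x_N)-f^*>0$, and set $Q=KR^2/\varepsilon$ and $\omega_k=\sqrt{KA_k}$. By (2.3), $4\le\omega_k\le\sqrt Q$ for $k\le N$. By (2.4) with $x=x^*$,
$$\sigma_k\ge\frac{\varepsilon}{3R\sqrt K},\qquad k<N. \tag{2.6}$$

Given $s$, let $m=\lceil3\sqrt{Q/\omega_s}\,\rceil$. Consider the *window* formed by the iterations $s,\dots,t$, where $t=s+2m-1$, and suppose that $t<N$. We claim that (2.5) holds for some $j\in\{s,\dots,s+m-1\}$.

Suppose not, and write $T_j=\sigma_j+\dots+\sigma_t$ and $b=3R\sqrt K/(2\omega_s)$. Then $\sigma_j>T_j^2/b$ for all these $j$, and so
$$\frac1{T_{j+1}}-\frac1{T_j}=\frac{\sigma_j}{T_jT_{j+1}}>\frac1b .$$
Thus $T_{s+m}<b/m$. But $T_{s+m}\ge m\varepsilon/(3R\sqrt K)$ by (2.6). Together these give $m^2<9Q/(2\omega_s)$, a contradiction.

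By Lemma 2.1, $\omega_{t+1}^2\ge\omega_s^2+\omega_s/4\ge(\omega_s+1/9)^2$.

Now cover the iterations $0,\dots,N-1$ by consecutive windows, the last one possibly unfinished. The $i$-th window starts with $\omega_s\ge i/9$. Hence there are at most $9\sqrt Q$ windows, and the $i$-th has length at most $8\sqrt{Q/\omega_s}\le24\sqrt{Q/i}$. Adding the lengths,
$$N\le48\sqrt Q\,\big(9\sqrt Q\big)^{1/2}=144\,Q^{3/4}.$$
Since $144^{4/3}<760$, the proof is complete. □

**Remark:** the proof uses only the test (1.1) and the bound $\lambda\ge\beta/L$. So the theorem also holds for the constant step $1/L$.

## 3. Worst-case problems.

In this section $C$ denotes positive constants that depend only on $\beta$.

THEOREM 3.1. *Let $k\ge1$ and $R>0$. In each case below there is a problem (P), with $\Omega$ a box in dimension $O(k)$ and with (2.2) satisfied, on which Algorithm 1 has the stated error.*

*(i) If $L\ge Ck^{2/3}$, then $f(x_k)-f^*\ge LR^2/(Ck^{4/3})$.*

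*(ii) If $L\ge100/(1-\beta)^2$, then $f(x_k)-f^*\ge LR^2/(Ck^{5/3})$.*

In both examples the first iteration leaves $x_1$ on a face of the box, and $v_1$ far from that face. The iterates then stay on the face. Their gradients have large components $h_k$ normal to it, which do not move $x_k$ but keep $a_k$ small. One more normal component is adjusted so that $v_k-x_k$ is always an ascent direction. The segment search therefore never moves.

It is convenient to write $f=(L/2)F$, where $\nabla F$ is $2$-Lipschitz. In terms of $F$, the algorithm has $A_0=1/2$ and uses the *trial steps* $(L/2)\beta^i$, $i\ge0$. For $0<s\le L/2$, the interval $[s,s/\beta)$ contains a trial step. From now on $\lambda$ denotes the trial step with
$$\frac{50}{(1-\beta)^2}\le\lambda<\frac{50}{\beta(1-\beta)^2}.$$

### 3.1. From a trajectory to a problem.

Let $E$ be a Euclidean space, which will be the face, and let $e\in E$ be a unit vector. Let $1\le\rho\le\Theta$, with $\Theta\ge\lambda$. A *skeleton* of length $N$ and size $\Theta$ consists of vectors $x_k,p_k\in E$ and $h_k\in\mathbb R^J_+$, values $f_k$, and trial steps $\lambda_k\ge\lambda$, for $k=1,\dots,N$, with the following properties.

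**(S1)** $\|p_k\|\le5$, $\ p_k^Te\le-3$ and $\ \rho\le\|h_k\|\le2\rho$.

**(S2)** For $k<N$, $\ x_{k+1}=x_k-\lambda_kp_k$ and $\ \delta_k:=f_k-f_{k+1}\ge\lambda_k\|p_k\|^2/4$. Moreover, there is a unit vector $o_k\in E$, orthogonal to $e$, such that $o_k^Tp_k\le-1$ and $o_k^Tx_l\le o_k^Tx_{k+1}$ for all $l$.

**(S3)** For $k\ne l$,
$$B_{kl}:=f_k-f_l-p_l^T(x_k-x_l)\ge\tfrac12\big(\|p_k-p_l\|^2+\|h_k-h_l\|^2+1\big).$$

**(S4)** $\sum_l\lambda_l\le\Theta^2$, $\ \sum_l\sqrt{\lambda_l}\le\rho\Theta$, and $\ \sum_l\sqrt{\lambda_l}\,h_k^Th_l\le\rho\Theta$ for all $k$.

Note that $B_{k+1,k}\ge0$ implies $\delta_k\le25\lambda_k$.

LEMMA 3.2. *Given a skeleton, there is a box-constrained problem in $E\times\mathbb R^J\times\mathbb R$ for which (2.2) holds with $R=68000\,\Theta^2$, and on which Algorithm 1 gives $F(x_N)-F(x^*)\ge55\,\Theta^2$.*

*Proof.* Let $\Omega=E\times\mathbb R^J_+\times\mathbb R_+$, and let $u$ be the unit vector of the last factor. We first define the centers and the gradients. Then we construct $F$, and finally we check that the algorithm follows the skeleton.

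*Step 1: the initial point.* Set
$$D=2000\,\Theta^2,\qquad \bar a_l=\frac{110\,\Theta\sqrt{\lambda_l}}{\rho},\qquad Z=\sum_l\bar a_lh_l .$$
By (S4), $h_k^TZ\le110\Theta^2$, and hence $\|Z\|^2=\sum_k\bar a_kh_k^TZ\le(110\Theta^2)^2$.

Let $a_0$ be the positive root of $a^2=(A_0+a)\lambda/2$. Then $\lambda/2\le a_0\le(\lambda+1)/2$, so that $\vartheta=1-a_0/\lambda\in[0.49,0.5]$. Define
$$d=\frac{De+Z+8Du}{\vartheta},\qquad \Gamma=\frac{\|d\|^2}{\lambda},\qquad x_0=x_1+d,\qquad g_0=\frac d\lambda,\qquad f_0=f_1+\frac\Gamma4 .$$
We have $16D\le\|d\|\le17D$ and $d^Te\ge\|d\|/9$. Set $A_1=A_0+a_0\le\lambda$ and
$$v_1=x_0-a_0g_0=x_1+De+Z+8Du .$$

*Step 2: the gradients.* For $k=1,\dots,N-1$, define recursively
$$g_k=p_k+h_k+\eta_ku,\qquad v_{k+1}=v_k-a_kg_k,\qquad A_{k+1}=A_k+a_k,$$
where $\eta_k$ and $a_k>0$ solve
$$g_k^T(v_k-x_k)=\delta_k,\qquad a_k^2\|g_k\|^2=2(A_k+2a_k)\delta_k. \tag{3.1}$$
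We show by induction that $\eta_k$ is well defined, and that
$$0<\eta_k<1,\qquad a_k\le\bar a_k,\qquad A_{k+1}\le121\,\Theta^2. \tag{3.2}$$

Assume (3.2) for the indices below $k$. Then $v_k-x_k=De+\xi_k+Z_k+U_ku$, where
$$\xi_k=\sum_{1\le l<k}(\lambda_l-a_l)p_l,\qquad \|\xi_k\|\le610\Theta^2,\qquad 0\le Z_k\le Z,\qquad U_k\ge8D-121\Theta^2 .$$
The first equation in (3.1) reads
$$\eta_kU_k=\delta_k-Dp_k^Te-p_k^T\xi_k-h_k^TZ_k .$$
Its right-hand side lies between $2840\Theta^2$ and $13075\Theta^2$, while $U_k>15000\Theta^2$. So $0<\eta_k<1$.

The second equation gives $a_k\le10\sqrt{A_{k+1}\lambda_k}/\rho$, and therefore $\sqrt{A_{k+1}}-\sqrt{A_k}\le10\sqrt{\lambda_k}/\rho$. Summing and using (S4), we get $\sqrt{A_{k+1}}\le\sqrt\lambda+10\Theta\le11\Theta$. Then $a_k\le\bar a_k$, which proves (3.2).

The decomposition above also shows that $v_k\in\Omega$ for all $k\le N$. We complete the list with $g_N=p_N+h_N$. Note that $\|g_k\|^2\le30\Theta^2$ for $k\ge1$.

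*Step 3: the function.* Add the data
$$x_*=x_1+40\Theta^2e,\qquad g_*=0,\qquad f_*=f_1-80\Theta^2 .$$
We use the interpolation theorem of Taylor, Hendrickx and Glineur [17]. It states that there is a convex $F_0$ with $1$-Lipschitz gradient, $F_0(x_i)=f_i$ and $\nabla F_0(x_i)=g_i$, provided that for all pairs of indices
$$B_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\tfrac12\|g_i-g_j\|^2 .$$

For $i,j\in\{1,\dots,N\}$ this follows from (S3), because $x_i-x_j\in E$ and the $u$-components of the gradients lie in $[0,1]$.

For $1\le k\le N$ we have $\frac12\|g_k\|^2\le15\Theta^2$, whereas
$$B_{k*}=f_k-f_*\ge55\Theta^2,\qquad B_{*k}=B_{1k}-80\Theta^2-40\Theta^2p_k^Te\ge40\Theta^2 .$$

For $i\neq0$, the bounds $\|d\|\ge32000\Theta^2$ and $\Theta\ge\lambda\ge50$ give
$$\|g_i\|\le\frac{\|d\|}{100\lambda},\qquad \|x_i-x_1\|\le\frac{\|d\|}{100},\qquad |f_i-f_1|\le\frac{\Gamma}{100}.$$
Thus $\frac12\|g_0-g_i\|^2\le\Gamma/50$, whereas
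$$B_{0i}=B_{1i}+\frac\Gamma4-g_i^Td\ge\frac\Gamma5,\qquad B_{i0}=\frac{3\Gamma}4+f_i-f_1-\frac{d^T(x_i-x_1)}\lambda\ge\frac\Gamma2 .$$

So $F_0$ exists. Let $H$ be the convex hull of $x_0,\dots,x_N,x_*$, and define
$$F=F_0+\tfrac12\operatorname{dist}(\cdot,H)^2 .$$
This function is convex, has a $2$-Lipschitz gradient and interpolates the same data. It is minimized at $x^*=x_*$.

If $F(x)\le f_0$, then $\operatorname{dist}(x,H)^2\le2(f_0-f_*)\le\|d\|^2/50$. All points of $H$ are within $1.01\|d\|$ of $x_*$. Hence (2.2) holds for every $R\ge2\|d\|$, and in particular for $R=34D=68000\Theta^2$.

*Step 4: the first iteration.* Here $y_0=x_0$. Consider a trial step $\zeta\ge\lambda/\beta$. It produces the point $x_1-(\zeta/\lambda-1)(d^Te)e$.

At this point $F_0\ge f_1$, by convexity and $g_1^Te<0$. Since $x_1$ minimizes $e^Tx$ on $H$, the distance of the point to $H$ is at least $(1-\beta)\|d\|/9$. So the value of $F$ there is at least $f_1+50\Gamma/162>f_0$, and $\zeta$ is rejected.

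The step $\lambda$ produces $x_1$, with decrease $\frac14g_0^T(x_0-x_1)$, and is accepted.

*Step 5: the other iterations.* Let $1\le k<N$. By (3.1), $v_k-x_k$ is an ascent direction, so $y_k=x_k$. Since $h_k\ge0$ and $\eta_k>0$, a trial step $\zeta$ produces $x_k-\zeta p_k$.

By (S2), $x_{k+1}$ maximizes $o_k^Tx$ on $H$, since $o_k^Tx_0=o_k^Tx_*=o_k^Tx_1$. If $\zeta\ge\lambda_k/\beta$, the distance from $x_k-\zeta p_k$ to $H$ is therefore at least $\zeta-\lambda_k\ge(1-\beta)\zeta$. Hence
$$F(x_k-\zeta p_k)\ge f_k-25\zeta+\tfrac12(1-\beta)^2\zeta^2>f_k,$$
and $\zeta$ is rejected. The step $\lambda_k$ produces $x_{k+1}$, and is accepted by (S2).

It remains to check the weights, for $0\le k<N$. Since $v_k-a_kg_k\in\Omega$,
$$\psi_k(a_k)=a_kf_k+a_kg_k^T(v_k-x_k)-\tfrac12a_k^2\|g_k\|^2 .$$
By (3.1) and the choice of $a_0$, the function $a\mapsto\psi_k(a)+A_kf_k-(A_k+a)f_{k+1}$ vanishes at $a_k$. This function is concave and is positive at $0$. So $a_k$ is the largest admissible value.

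Thus the algorithm generates $x_1,\dots,x_N$, and $F(x_N)-F(x^*)=B_{N*}\ge55\Theta^2$. □

**Remark:** only finitely many points were used in the proof. So $\Omega$ may be replaced by a large bounded box contained in it.

### 3.2. Two skeletons.

The change $F(x)\mapsto t^2F(x/t)$ multiplies all iterates by $t$ and preserves the steps. Hence, for every $R>0$, a skeleton yields a problem with
$$f(x_k)-f^*\ge\frac{LR^2}{C\,\Theta^2}\qquad\text{for all }k\le N. \tag{3.3}$$
Below, the vectors $e,e_1,e_2,\dots,q_1,q_2,\dots$ are orthonormal in $E$, and the $z_j$ are the coordinate vectors of $\mathbb R^J$.

*Proof of Theorem 3.1(i).* Let $m$ be the least integer with $m\ge\max\{\lambda,k^{1/3}\}$. We may assume that $L\ge8m^2$. Let $\Lambda$ be the trial step in $[4m^2,4m^2/\beta)$.

Take $N=m^3$ and $\rho=m$. Divide the indices into $m^2$ consecutive blocks of length $m$. The last index of each block is *long*, with step $\Lambda$. The others are *short*, with step $\lambda$. Let $T=(m-1)\lambda+\Lambda$.

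For an index $i$ in block $j$, let $t_i$ be the sum of the earlier steps of that block. Let $r_i=3\sum_{l<i}\lambda_l$. Put $\nu_i=\lambda$ if $i$ is short, and $\nu_i=\lambda/2$ if $i$ is long. Define
$$\begin{aligned}
x_i&=r_ie+\lambda e_i+(T-t_i)q_j+t_iq_{j+1},\\
p_i&=-3e+(\lambda/\lambda_i)(e_i-e_{i+1})+(q_j-q_{j+1}),\\
f_i&=-3r_i+\nu_i+(T-2t_i),\qquad\qquad h_i=mz_j .
\end{aligned}$$

We have $\|p_i\|^2\le13$, so (S1) holds. Clearly $x_{i+1}=x_i-\lambda_ip_i$. If $i$ is short, then $\delta_i\ge11\lambda$, and we take $o_i=e_{i+1}$. If $i$ is long, then $\delta_i\ge9\Lambda-2m\lambda\ge8\Lambda$, and we take $o_i=q_{j+1}$. This proves (S2).

For (S3), split $B_{il}$ according to the three terms in $p_l$ and in $f_l$.

- The first part is zero.
- The second is at least $\nu_i-\nu_l+\lambda^2/\lambda_l\ge0$. It is at least $\lambda/2$ unless both indices are long.
- The third equals $T-2t_i-(q_{j'}-q_{j'+1})^Tx_i$, where $j'$ is the block of $l$. It is zero if $j'=j$. Otherwise it is at least $T-3t_i\ge\Lambda-2m\lambda\ge2m^2$.

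Within a block, $B_{il}\ge\lambda/2\ge25$, and the right-hand side of (S3) is at most $9/2$. Between different blocks, $B_{il}\ge2m^2$, and the right-hand side is at most $m^2+9$. So (S3) holds.

Finally, $\sum_l\lambda_l\le Cm^4$, and the other two sums in (S4) are at most $m^2(m\sqrt\lambda+\sqrt\Lambda)\le Cm^3$. Hence we may take $\Theta=Cm^2$, and (3.3) completes the proof. □

*Proof of Theorem 3.1(ii).* Take $m=\lceil k^{1/6}\rceil$, $N=m^6$, $\rho=m$, and $\lambda_i=\lambda$ for all $i$. Let $s_i=4(1-\frac1{4N})^{i-1}\in[3,4]$. Write $i/m^4=j+\theta$, with $j$ an integer and $\theta\in[0,1)$. Define
$$\begin{aligned}
x_i&=4N\lambda(4-s_i)e+\lambda e_i,& p_i&=-s_ie+e_i-e_{i+1},\\
f_i&=2N\lambda s_i^2,& h_i&=2m\big((1-\theta)z_j+\theta z_{j+1}\big).
\end{aligned}$$

Then $\|p_i\|^2\le18$, $\ x_{i+1}=x_i-\lambda p_i$, and $\delta_i=\lambda s_i^2(1-\frac1{8N})\ge7\lambda$. So (S1) and (S2) hold, with $o_i=e_{i+1}$.

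For $i\ne l$,
$$B_{il}\ge\lambda+2N\lambda(s_i-s_l)^2\ge\lambda+\lambda(i-l)^2/N .$$
On the other hand, $\|p_i-p_l\|^2\le9$ and $\|h_i-h_l\|^2\le8(i-l)^2/N$. This proves (S3).

For each $i$, at most $3m^4$ of the products $h_i^Th_l$ are nonzero, and none exceeds $4m^2$. Hence (S4) holds with $\Theta=12\lambda m^5$, and (3.3) completes the proof. □

## 4. An enhanced algorithm.

We return to the general case $\mu\ge0$. The examples above exploit a large component of $g_k$ that changes slowly or rarely. Such a component can be predicted from $g_{k-1}$.

We therefore move the center tentatively, using the old model $\ell_{k-1}$ with a trial weight $b_k$, and search towards the resulting point $w_k$. Only the *change* in the gradient then limits $a_k$, and Lemma 1.2(i) bounds this change by the decrease in $f$. To keep that decrease available, the model is compared with $f(y_k)$ instead of $f(x_{k+1})$. The trial weight is corrected by a geometric mean, so no Lipschitz estimate is needed.

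**Algorithm 2.** *Predictive Algorithm*

```
Data: x_0 ∈ Ω,  μ ≥ 0,  any γ_0 > μ
y_0 = v_1 = x_0,  g_0 = ∇f(y_0),  x_1 = Armijo point of y_0
A_1 = 1/γ_0,  b_1 = A_1/2,  M_1 = 1,  k = 1
REPEAT
    w_k = P_Ω( (M_k v_k + b_k(μ y_{k−1} − g_{k−1})) / (M_k + μ b_k) )
    y_k = a minimizer of f on [x_k, w_k],   g_k = ∇f(y_k)
    x_{k+1} = Armijo point of y_k
    a_k = largest a ≥ 0 with  ψ_k(a) + A_k f(y_{k−1}) ≥ (A_k + a) f(y_k)
    Updates
        A_{k+1} = A_k + a_k,   M_{k+1} = M_k + μ a_k,   b_{k+1} = √(a_k b_k)
        v_{k+1} = P_Ω( (M_k v_k + a_k(μ y_k − g_k)) / M_{k+1} )
    k = k + 1.
```

If every $a$ is admissible, then $y_k$ is optimal and the algorithm stops. All points are feasible, and $f(y_{k+1})\le f(x_{k+1})\le f(y_k)$. In particular, the points where gradients are computed form a descent sequence.

LEMMA 4.1. *At each iteration, $a_k\ge\min\{3b_k/2,\ A_kM_k/(Kb_k)\}$.*

*Proof.* We drop the subscript of $v_k,w_k,b_k,M_k$. Let $a$ be the minimum in the statement, and $\tau=a/b\in(0,3/2]$. We must show that $a$ is admissible.

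The function $\ell_k-\ell_{k-1}$ is affine. By Lemma 1.2(i), its gradient $r$ satisfies
$$\|r\|^2\le K(f(y_{k-1})-f(y_k)).$$

Fix $x\in\Omega$, and put $X=x-w$ and $Y=v-w$. The point $w$ minimizes $b\ell_{k-1}+\frac M2\|\cdot-v\|^2$ on $\Omega$. Hence
$$b(\ell_{k-1}(x)-\ell_{k-1}(w))\ge MY^TX .$$
The segment search gives $\ell_k(w)\ge f(y_k)$. Therefore
$$\begin{aligned}
a(\ell_k(x)-f(y_k))+\frac M2\|x-v\|^2&\ge\tau MY^TX+a\,r^TX+\frac M2\|X-Y\|^2\\
&=\frac M2\|Y-(1-\tau)X\|^2+\frac M2\tau(2-\tau)\|X\|^2+a\,r^TX\\
&\ge\frac{M\tau}4\|X\|^2+a\,r^TX\ \ge\ -\frac{ab}M\|r\|^2 .
\end{aligned}$$
Since $abK/M\le A_k$, the last term is at least $-A_k(f(y_{k-1})-f(y_k))$. Minimizing over $x\in\Omega$ completes the proof. □

THEOREM 4.2. *Let $\bar K=\max\{L/(\beta c^2),\,50\gamma_0\}$. Then the iterates of Algorithm 2 satisfy, for $k\ge1$,*
$$f(y_k)-f^*\le\min\left\{\frac{9\bar K}{\gamma_0k^2},\ 2\Big(1+\sqrt{\mu/\bar K}\Big)^{-k}\right\}\Big(f(x_0)-f^*+\frac{\gamma_0}2\|x_0-x^*\|^2\Big).$$

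*Proof.* Let $\Delta$ denote the last factor. By Lemma 1.1,
$$f(y_k)-f^*\le\frac{\Delta}{\gamma_0A_{k+1}}. \tag{4.1}$$

Let $S_k=b_1+\dots+b_k$. Since $2b_{k+1}\le a_k+b_k$, induction gives $S_k+b_k\le A_k$. So it suffices to bound $S_k$ from below. Define
$$G(S)=\max\Big\{\sqrt{S/\bar K},\ S\sqrt{\mu/\bar K}\Big\}.$$
The ratio $G(S)/S$ is nonincreasing. By the choice of $\bar K$, it is at most $1/5$ for $S\ge b_1$. As $M_k\ge\max\{1,\mu A_k\}$, Lemma 4.1 gives
$$b_{k+1}\ge\min\Big\{\sqrt{3/2}\;b_k,\ \sqrt{A_kM_k/K}\Big\}\ge\min\{6b_k/5,\ G(S_k)\}.$$

We claim that $b_{k+1}\ge G(S_k)$ for all $k$. For $k=1$ this holds because $G(S_1)\le b_1/5$. If $b_k\ge G(S_{k-1})$, then
$$G(S_k)\le(S_{k-1}+b_k)\frac{G(S_{k-1})}{S_{k-1}}\le b_k+\frac{b_k}5,$$
and the claim follows by induction.

Thus $S_{k+1}\ge S_k+G(S_k)$. The second term in $G$ gives
$$S_{k+1}\ge\frac{\big(1+\sqrt{\mu/\bar K}\big)^k}{2\gamma_0}.$$
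Since $\bar KS_k\ge25$, the first term gives $\sqrt{\bar KS_{k+1}}\ge\sqrt{\bar KS_k}+1/3$, and so $S_{k+1}\ge k^2/(9\bar K)$. Substituting these bounds into (4.1) completes the proof. □

**Remarks:** for $\gamma_0$ of order $L$, these are the two bounds proved in [9, Theorem 2.6 and Corollary 2.7] for the non-monotone method, up to constants depending on $\beta$ and $c$. The Armijo step is optional: Lemma 1.2(i) remains true with $x_+=y$, and so the theorem also holds with $x_{k+1}=y_k$. Algorithm 2 is then an optimal method of feasible directions, with one gradient and one exact line search on $f$ per iteration.
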